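# On the linear dual of symmetric Hadamard manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper we determine the symmetric Hadamard manifolds $X$ whose linear dual $X^\diamond$, together with the constants, is dense in $C(X)$ for uniform convergence on compact sets. Up to scaling, they are the rank one spaces of even dimension, the spaces $SO_0(2,2k+1)/(SO(2)\times SO(2k+1))$, and $G_{2(2)}/SO(4)$. On these spaces the completion of $X^\diamond$ contains every smooth function of compact support. A probability measure with finite second moment is then determined by its Fréchet function, and even by one resolvent of that function. On every other symmetric Hadamard manifold, the squared distance satisfies a nontrivial invariant differential equation, and there are distinct smooth probability densities with the same Fréchet function. For real hyperbolic spaces of even dimension we also identify the completion of $X^\diamond$ exactly.

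**Keywords** Hadamard space · Linear dual · Fréchet function · Symmetric space · Resolvent

**Mathematics Subject Classification (2020)** 53C35 · 43A85 · 47H05 · 17B35

## 1 Introduction

A monotone operator takes its values in a dual space, and in a Hilbert space the Riesz theorem says exactly what that space is. For an Hadamard space $X$, Kakavandi and Amini [12] built a substitute $X^*$ from the quasilinearization of Berg and Nikolaev [2]. Khatibzadeh and Ranjbar [13] used it to study resolvents and the proximal point algorithm. Since $X^*$ need not be closed under addition, Chaipunya and Kumam [4] passed to its linear span $X^\diamond$. Eskandani and Raeisi [5] equipped $X^\diamond$ with a norm, and this normed space has since served as the target of maximal monotone operators (see, for example, [18]). However, it does not seem to be known how large $X^\diamond$ is, even for hyperbolic spaces or spaces of positive definite matrices.

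The elements of $X^\diamond$ are combinations of squared distance functions. Hence the question has a dual form: is a probability measure $\mu$ determined by its Fréchet function $F_\mu(y)=\int d^2(x,y)\,d\mu(x)$? In Euclidean space $F_\mu$ records only the mean and the variance. With $d$ in place of $d^2$, Lyons [17] proved uniqueness on all real hyperbolic spaces. Said, Da Costa, Steinert and Mostajeran [19] studied universality of invariant kernels on symmetric spaces through the spherical transform. Kroshnin, Ma and Stepanov [14] studied the signature of squared distance matrices. These results do not decide the question for $d^2$, which is unbounded and, on a nonflat space, not of negative type.

In this paper we answer both questions for all symmetric Hadamard manifolds, that is, simply connected Riemannian symmetric spaces of nonpositive curvature and finite positive dimension. Density and uniqueness hold exactly for the spaces homothetic to one of

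$$
\begin{gathered}
\mathbb RH^{2k},\quad \mathbb CH^k,\quad \mathbb HH^k,\quad \mathbb OH^2,\\
SO_0(2,2k+1)/(SO(2)\times SO(2k+1)),\quad G_{2(2)}/SO(4)\qquad(k\ge1).
\end{gathered}\tag{1}
$$

The positive part rests on the parity of root multiplicities. The negative part rests on a growth estimate. If the complexified isometry algebra is simple, with Coxeter number $h$, then the derivatives of $d^2(x,\cdot)$ of order at most $m$ in $x$, taken at one point, span a space of dimension $O(m^{2h-2})$. We obtain this estimate by expressing the differential of the squared distance through first derivatives of Weyl's character formula. As applications, we decide when a resolvent of $F_\mu$ determines $\mu$, and we compute the completed dual of $\mathbb RH^{2k}$.

## 2 Preliminaries and lemmas

Throughout, $X$ is a symmetric Hadamard manifold of dimension $n\ge1$ with base point $o$. We put $f=d^2(o,\cdot)$. The function $d^2$ is real analytic on $X\times X$.

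For $a,b\in X$ let $\varphi_{ab}=\frac12\big(d^2(a,\cdot)-d^2(b,\cdot)\big)$. The quasilinearization of [2] is
$$\langle\overrightarrow{ab},\overrightarrow{xy}\rangle=\varphi_{ab}(y)-\varphi_{ab}(x),$$
and the Cauchy–Schwarz inequality gives $\operatorname{Lip}\varphi_{ab}=d(a,b)$. Thus $X^\diamond$ is the span of the $\varphi_{ab}$ in the Banach space $\operatorname{Lip}(X)/\mathbb R$. The norm of [5, Proposition 3.5] is
$$\|\varphi\|_\diamond=\sup\frac{|\varphi(b)-\varphi(a)-\varphi(b')+\varphi(a')|}{d(a,b)+d(a',b')}=\operatorname{Lip}\varphi .$$
We write $\overline{X^\diamond}$ for the closure of $X^\diamond$, which is its completion. A function is said to belong to $X^\diamond$ or $\overline{X^\diamond}$ if its class does.

The map $x\mapsto\varphi_{xo}$ is continuous into $X^\diamond$. Hence
$$\int\sigma(x)\,d^2(x,\cdot)\,dx\in\overline{X^\diamond}\qquad\text{if }\sigma\in C_c(X)\text{ and }\int\sigma=0.\tag{2}$$
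For a probability measure $\mu$ with finite second moment,
$$\int\varphi_{ab}\,d\mu=\tfrac12\big(F_\mu(a)-F_\mu(b)\big).\tag{3}$$

Let $G$ be the identity component of the isometry group and $K$ the stabilizer of $o$. Let $\mathbb D$ be the complex algebra of $G$-invariant differential operators on $X$, and let $\Delta\in\mathbb D$ be the Laplacian. Functions invariant under $K$ are called radial.

When $X$ is of noncompact type, we use the notation of [7, 8]. Thus $\mathfrak g=\mathfrak k\oplus\mathfrak p$ is the Cartan decomposition, $\mathfrak a\subset\mathfrak p$ is maximal abelian, $\mathfrak a^+$ is an open chamber and $W$ is the Weyl group. The positive restricted roots $\alpha$ have multiplicities $m_\alpha$, the simple ones are $\alpha_1,\dots,\alpha_r$, and $\rho=\frac12\sum m_\alpha\alpha$. We identify $X$ with $\mathfrak p$ by the exponential map.

Put $t_j=e^{-2\alpha_j}$. Let $\mathcal R$ be the algebra generated by $1$ and the functions $(1-e^{-2\alpha})^{-1}$, $\alpha>0$. We regard it as a subalgebra of $\mathbb C[[t]]=\mathbb C[[t_1,\dots,t_r]]$. The *constant term* of an operator $\sum_\nu t^\nu p_\nu(\partial)$ is $p_0(\partial)$. Here $p(\partial)e^\lambda=p(\lambda)e^\lambda$.

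**Lemma 2.1** [6, Part I], [8, Chapter II] *Let $X$ be of noncompact type.*

(i) *On radial functions on the regular set $K\mathfrak a^+$, each $D\in\mathbb D$ acts through a differential operator $D^\flat$ on $\mathfrak a^+$ with coefficients in $\mathcal R$.*

(ii) *There is an algebra isomorphism $\gamma$ from $\mathbb D$ onto the $W$-invariant polynomials on $\mathfrak a_{\mathbb C}^*$ such that the constant term of $D^\flat$ is $\gamma(D)(\partial+\rho)$. Moreover $\gamma(\Delta)(\lambda)=\langle\lambda,\lambda\rangle-|\rho|^2$.*

(iii) *Restriction identifies the $K$-invariant polynomials on $\mathfrak p$ with the $W$-invariant polynomials on $\mathfrak a$. For such a polynomial $q$, the radial part $q^\flat$ of the constant coefficient operator $q(\partial)$ on $\mathfrak p$ is $W$-invariant. Its coefficients are rational, with poles only on root hyperplanes.*

For radial $\psi$, write $(\phi*\psi)(y)=\int_G\phi(go)\psi(g^{-1}y)\,dg$, with Haar measure normalized to induce the Riemannian volume. Convolutions by integrable radial functions are commuting bounded operators on $L^2(X)$. If $\phi\in C_c^\infty(X)$, $\psi$ is smooth and radial, and $D\in\mathbb D$, then $\phi*D\psi=D\phi*\psi$ [8, Chapter II, §5].

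**Lemma 2.2** *Let $X$ be of noncompact type, and let $\psi\ne0$ be continuous, bounded, integrable and radial. Then $\{\phi*\psi:\phi\in C_c^\infty(X,\mathbb C)\}$ is dense in $L^2(X,\mathbb C)$.*

*Proof* The spherical transform $\hat\psi$ is nonzero and holomorphic in a tube around $\mathfrak a^*$ [8, Chapter IV]. Hence it is nonzero almost everywhere on $\mathfrak a^*$. By the Plancherel theorem [9, Chapter III], convolution by $\psi$ is unitarily equivalent to multiplication by $\hat\psi$. So it has dense range. □

We also need some representation theory, for which we refer to [10, 11]. Let $\mathfrak l$ be a complex simple Lie algebra with Cartan subalgebra $\mathfrak h$, Weyl group $W_{\mathfrak l}$, half sum of positive roots $\varrho$ and Coxeter number $h$. Let $U=\bigcup_m U_m$ be its enveloping algebra, filtered by degree. We write $L(\lambda)$ for the simple module of highest weight $\lambda$, and $w\cdot\lambda=w(\lambda+\varrho)-\varrho$.

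For a cyclic module $Uv$, the number $\dim U_mv$ is eventually a polynomial in $m$. Its degree is the Gelfand–Kirillov dimension $\operatorname{GK}(Uv)$. For an extension of finitely generated modules, this dimension is the larger of the dimensions of the two pieces.

**Lemma 2.3** *Let $s$ be a simple reflection. Suppose that $\mu=s\cdot\lambda$ with $\lambda$ dominant integral, or that $\mu+\varrho$ is dominant integral with stabilizer $\{1,s\}$. Then*
$$\operatorname{GK}\big(U/\operatorname{Ann}L(\mu)\big)=2h-2.$$

*Proof* This combines three known results. Let $N$ be the number of positive roots and $w_0$ the longest element.

First, $\operatorname{GK}(U/\operatorname{Ann}L(\mu))=2\operatorname{GK}L(\mu)$ by a theorem of Joseph [11, Chapter 10].

Second, $\operatorname{GK}L(\mu)=N-\mathbf a(w)$, where $\mathbf a$ is Lusztig's function and $w$ is the shortest element with $w^{-1}\cdot\mu$ antidominant [1, Proposition 3.8]. In both of our cases $w=sw_0$.

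Third, $\mathbf a(sw_0)=N-(h-1)$. Indeed, the two-sided cell of $s$ carries the reflection representation, whose generic degree has degree $h-1$. The cell of $sw_0$ carries its tensor product with the sign character, whose $\mathbf a$-value is therefore $N-(h-1)$; see [15, Chapters 4 and 5] and [16, Chapter 20]. □

Let $\mathbf L$ be the simply connected complex group with Lie algebra $\mathfrak l$, and let $\chi_i$ be its fundamental characters. We restrict functions on $\mathbf L$ to $\mathfrak h$ through the exponential map. Put $\delta=\sum_w\operatorname{sgn}(w)e^{w\varrho}$.

**Lemma 2.4** [3, Chapter VI, §3], [20] *The $\chi_i$ freely generate the algebra of $W_{\mathfrak l}$-invariant linear combinations of exponentials of integral weights. Their Jacobian on $\mathfrak h$ is a nonzero multiple of $\delta$.*

Completion at a fixed point commutes with taking invariants of a finite group. So every $W_{\mathfrak l}$-invariant formal power series on $\mathfrak h$ is a formal power series in the $\chi_i-\chi_i(1)$.

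## 3 Main results

This section has three subsections. The first proves density for the spaces in (1). The second produces a linear relation among squared distance functions on all other spaces. The third combines the two.

### 3.1 Spaces with a dense linear dual

We first remove the growth of $f$ at infinity. The constant term argument in the proof is standard in the theory of radial parts (see [6, Part I, Chapter 1]).

**Lemma 3.1** *Let $X$ be of noncompact type. There is a nonzero $D\in\mathbb D$, divisible by $\Delta$, such that $Df$ is bounded and integrable.*

*Proof* Fix $j$. Choose $\omega\in\mathfrak a$ with $\alpha_i(\omega)=\delta_{ij}$, and let $E=\partial_\omega$. For an operator $P$ with coefficients in $\mathbb C[[t]]$, let $P^0$ be obtained by setting $t_j=0$ in the coefficients. The map $P\mapsto P^0$ is a homomorphism, and $P^0$ commutes with $E$. So $E$ and the operators $(D^\flat)^0$, $D\in\mathbb D$, generate a commutative algebra $\mathcal B$.

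A nonzero $P=\sum t^\nu p_\nu(\partial)\in\mathcal B$ has a nonzero constant term. To see this, take $\nu$ of least total degree with $p_\nu\neq0$. Write $t^\nu=e^{-\kappa}$ and $q(\lambda)=\langle\lambda,\lambda+2\rho\rangle$. The coefficient of $t^\nu$ in $[(\Delta^\flat)^0,P]=0$ is
$$\big(q(\partial-\kappa)-q(\partial)\big)p_\nu(\partial).$$
This forces $\kappa=0$.

Define $C_k\in\mathbb D$ by
$$\prod_{w\in W}\big((w\lambda-\rho)(\omega)-z\big)=\sum_k\gamma(C_k)(\lambda)z^k .$$
The factor with $w=1$ shows that $\sum_k(C_k^\flat)^0E^k$ has constant term zero. Hence this operator is zero. For an integer $m\ge0$ put $D_{j,m}=\sum_k(-2m)^kC_k$. Then $D_{j,m}\ne0$, and
$$(D_{j,m}^\flat)^0=\sum_k(C_k^\flat)^0\big((-2m)^k-E^k\big)\in\mathcal B\,(E+2m).\tag{4}$$

Let $\mathcal P$ be the space of polynomials of degree at most two on $\mathfrak a$, and put $\mathcal F_m=t_j^m\mathbb C[[t]]\otimes\mathcal P$. Every $D^\flat$ preserves $\mathcal F_m$ and acts on $\mathcal F_m/\mathcal F_{m+1}$ as $(D^\flat)^0$. On this quotient $E+2m$ differentiates only the factor $\mathcal P$, so its cube is zero. By (4), $(D_{j,m}^\flat)^3\mathcal F_m\subset\mathcal F_{m+1}$.

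Now let $M$ be a large integer, and set
$$D=\Delta\prod_{j=1}^r\prod_{m=0}^{M-1}D_{j,m}^3,\qquad\psi=Df .$$
The operator $D$ is nonzero because $\mathbb D$ is a domain. Since $f(H)=|H|^2$ on $\mathfrak a$, the restriction of $\psi$ to $\mathfrak a^+$ lies in $\mathcal R\otimes\mathcal P$. The power series of its coefficients are divisible by $(t_1\cdots t_r)^M$.

Let $Q=\prod_{\alpha>0}(1-e^{-2\alpha})$. For some $N$ we obtain
$$Q^N\psi\in(t_1\cdots t_r)^M\,\mathbb C[t]\otimes\mathcal P .$$
By analyticity this formula holds on all of $\mathfrak a$.

Call a smooth function on $\mathfrak a$ *negligible* if it and each of its derivatives are $O\big((1+|H|)^2(t_1\cdots t_r)^M\big)$ on every set $\{\alpha_1,\dots,\alpha_r\ge-C\}$. Then $Q^N\psi$ is negligible.

If $u$ is smooth and $v=(1-e^{-2\alpha})u$ is negligible, then so is $u$. This is clear where $|\alpha|\ge1$. Where $|\alpha|<1$, write $v(H)/\alpha(H)$ as the average of a first derivative of $v$ over the perpendicular from $H$ to $\ker\alpha$. That segment has bounded length, and $\alpha/(1-e^{-2\alpha})$ has bounded derivatives for $|\alpha|<1$.

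Removing the factors of $Q^N$ one at a time shows that $\psi$ is negligible. The radial volume density is $O(e^{2\rho})$. So $\psi$ is bounded and integrable when $M$ is large. □

**Proposition 3.2** *Let $X$ be of noncompact type, and suppose that $Df\neq0$ for every nonzero $D\in\mathbb D$. Then $C_c^\infty(X)\subset\overline{X^\diamond}$.*

*Proof* Take $D$ from Lemma 3.1 and put $\psi=Df\ne0$. For $\phi\in C_c^\infty(X,\mathbb C)$ we have $\phi*\psi=D\phi*f$. Also $\int D\phi=0$, because $\Delta$ divides $D$. By (2), $\operatorname{Re}(\phi*\psi)\in\overline{X^\diamond}$.

Let $u\in C_c^\infty(X)$. By Lemma 2.2 there are test functions $\phi_k$ with $\phi_k*\psi\to u$ in $L^2$. Let $\theta$ be a real test function depending only on $d(o,\cdot)$. The Cauchy–Schwarz inequality gives $\operatorname{Lip}(v*\theta)\le\|v\|_2\|\nabla\theta\|_2$ for $v\in L^2$. Therefore
$$(\phi_k*\theta)*\psi=(\phi_k*\psi)*\theta\longrightarrow u*\theta$$
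in the Lipschitz seminorm, and so $u*\theta\in\overline{X^\diamond}$. As $\theta$ runs through an approximate identity with shrinking supports, $u*\theta\to u$ in $C^1$ and the supports stay bounded. Hence $u\in\overline{X^\diamond}$. □

It remains to verify the hypothesis of Proposition 3.2. Let $\mathcal V$ be the space of $W$-equivariant rational maps $\mathfrak a\to\mathfrak a_{\mathbb C}$ with poles only on root hyperplanes. By Lemma 2.1(iii), each $q^\flat$ acts on $\mathcal V$ componentwise.

**Lemma 3.3** *Let $X$ be irreducible and of noncompact type. Let $\alpha$ be an indivisible root with $m_\alpha+m_{2\alpha}$ odd, and let $e\in\mathfrak a$ be the unit vector in its direction. If $q$ is a homogeneous invariant polynomial with $q(e)\ne0$, then $q^\flat$ is injective on $\mathcal V$.*

*Proof* We may assume that $\alpha$ is simple. Put $m=m_\alpha+m_{2\alpha}$. Since $q(-e)=q(e)\neq0$, the degree of $q$ is even, say $2l$.

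Suppose that $0\ne V\in\mathcal V$ and $q^\flat V=0$. Put $v=\langle V,e\rangle$. The orbit $We$ spans $\mathfrak a$, so equivariance gives $v\neq0$. It also shows that $v$ is odd under the reflection in $\ker\alpha$. Hence
$$v(H)=\langle H,e\rangle^jv_0(H),$$
where $j$ is an odd integer and $v_0$ has neither a zero nor a pole along $\ker\alpha$. Choose $H_0$ in the relative interior of the corresponding facet of $\overline{\mathfrak a^+}$ with $c=v_0(H_0)\ne0$. In rank one, $H_0=0$.

Let $\tilde v$ be the radial extension of $v|_{\mathfrak a^+}$ to the regular set. Then $q(\partial)\tilde v=0$. Write $\mathfrak k_\beta$ and $\mathfrak p_\beta$ for the root subspaces of $\mathfrak k$ and $\mathfrak p$. Let $\mathfrak s=\mathbb Re\oplus\mathfrak p_\alpha\oplus\mathfrak p_{2\alpha}$, which has dimension $m+1$. Consider the map
$$\Big(\bigoplus_{\beta>0,\ \beta\ne\alpha,2\alpha}\mathfrak k_\beta\Big)\times\ker\alpha\times\mathfrak s\longrightarrow\mathfrak p,\qquad(Z,H,y)\longmapsto e^{\operatorname{ad}Z}(H_0+H+y).$$
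Its differential at zero is the identity on $\mathfrak s$ and maps the other two factors isomorphically onto $\mathfrak s^\perp$. So it gives coordinates near $H_0$.

The centralizer of $\ker\alpha$ in $K$ is transitive on the spheres of $\mathfrak s$. In these coordinates we therefore have $\tilde v=|y|^jv_0(H_0+H+|y|e)$. It follows that
$$\varepsilon^{-j}\tilde v(H_0+\varepsilon Y)\longrightarrow c\,|Y_{\mathfrak s}|^j\qquad(\varepsilon\downarrow0),$$
with all derivatives, locally uniformly where the $\mathfrak s$-component $Y_{\mathfrak s}$ is nonzero.

Since $q(y)=q(e)|y|^{2l}$ on $\mathfrak s$, we obtain $\Delta_{\mathfrak s}^l|y|^j=0$. On the other hand,
$$\Delta_{\mathfrak s}|y|^k=k(k+m-1)|y|^{k-2}.$$
For odd $k$ both factors are odd, hence nonzero. This is a contradiction. □

**Proposition 3.4** *If $X$ is homothetic to a space in (1), then $Df\ne0$ for every nonzero $D\in\mathbb D$.*

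*Proof* Suppose that $Df=0$. The coefficients of $D^\flat$ are meromorphic on $\mathfrak a_{\mathbb C}$. They are periodic under $H\mapsto H+iv$ whenever all $\alpha_j(v)\in\pi\mathbb Z$. For these $v$, the identity $D^\flat\langle H,H\rangle=0$ gives
$$D^\flat\langle H\pm iv,H\pm iv\rangle=0 .$$
Subtracting the two equations shows that $D^\flat$ annihilates every linear function $\ell$ on $\mathfrak a$.

Let $u_\ell$ be the radial extension of $\ell|_{\mathfrak a^+}$ to the regular set. It is homogeneous of degree one, and $Du_\ell=0$. Let $N$ be the order of $D$. The part of order $N$ at $o$ is $p(\partial)$ for a nonzero homogeneous invariant polynomial $p$. We have
$$0=\varepsilon^{N-1}(Du_\ell)(\varepsilon Y)\longrightarrow p(\partial)u_\ell(Y)\qquad(\varepsilon\downarrow0).$$
Thus $p^\flat$ annihilates the identity map, which belongs to $\mathcal V$. We reach a contradiction by factoring $p$ into polynomials covered by Lemma 3.3.

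*Case 1* $X$ has rank one. Then $p$ is a multiple of a power of $|H|^2$, and $m_\alpha+m_{2\alpha}=n-1$ is odd.

*Case 2* $X$ has rank two. The root system is $B_2$ with multiplicities $1$ and $2k-1$, or $G_2$ with all multiplicities $1$. So every multiplicity is odd.

The group $W$ is dihedral of order $2g$, where $g=4$ or $6$. In a suitable complex coordinate $z$ on $\mathfrak a$, its invariants are generated by $|z|^2$ and $\operatorname{Re}z^g$. Since $g$ is even, $p$ is a constant times a product of factors of the forms
$$|z|^2\qquad\text{and}\qquad\operatorname{Re}z^g-c|z|^g\quad(c\in\mathbb C).$$
On unit root vectors, $\operatorname{Re}z^g$ takes both values $1$ and $-1$. Hence each factor is nonzero on some root. □

### 3.2 A growth estimate for the squared distance

We identify a formal function $\Phi$ at $1\in\mathbf L$ with the functional $u\mapsto(u\Phi)(1)$ on $U$, where $U$ acts by left-invariant differential operators. A formal function invariant under conjugation is determined by its restriction to $\mathfrak h$.

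Call $\Phi$ *small* if $\dim U_m\Phi=O(m^{2h-2})$. Small functions form a vector space. By the Leibniz rule, this space is closed under multiplication by matrix coefficients of finite-dimensional representations. If $\Phi$ vanishes on a two-sided ideal $J$, then $J\Phi=0$. So $\Phi$ is small if, in addition, $\operatorname{GK}(U/J)\le2h-2$.

The last case of the next proof uses the first step of Jantzen's filtration (see [10, Chapter 5]).

**Lemma 3.5** *Let $\lambda$ be an integral weight and $\xi\in\mathfrak h^*$. There is a small conjugation invariant formal function $\Phi$ such that, on $\mathfrak h$,*
$$\delta(H)\Phi(H)=\sum_{w\in W_{\mathfrak l}}\operatorname{sgn}(w)\,(w\xi)(H)\,e^{w(\lambda+\varrho)(H)}.\tag{5}$$

*Proof* Let $u\mapsto u^\natural$ be the projection of $U$ onto its center along $[\mathfrak l,U]$. It preserves every two-sided ideal, since such an ideal is a submodule for the adjoint action. Let $\pi:U\to\mathbb C[\mathfrak h^*]$ be the Harish-Chandra projection. Thus $\pi(u)(\mu)$ is the coefficient of $v$ in $uv$ when $v$ is a highest weight vector of weight $\mu$.

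Let $\dim(\mu)$ denote Weyl's dimension polynomial, and define
$$\Theta_\mu(u)=\dim(\mu)\,\pi(u^\natural)(\mu)\qquad(\mu\in\mathfrak h^*).$$
For dominant integral $\mu$ this is the character of $L(\mu)$. In that case $\delta\,\Theta_\mu=\sum_w\operatorname{sgn}(w)e^{w(\mu+\varrho)}$ on $\mathfrak h$. All Taylor coefficients in this identity are polynomials in $\mu$, so it holds for every $\mu$. Hence the derivative $\Phi=\partial_\xi\Theta_\mu|_{\mu=\lambda}$ satisfies (5).

Moving $\lambda+\varrho$ and $\xi$ by the same element of $W_{\mathfrak l}$ changes (5) at most by a sign. So we may assume that $\lambda+\varrho$ is dominant.

*Case 1* $\lambda+\varrho$ is orthogonal to at least two positive roots. Then $\dim(\mu)$ vanishes to second order at $\lambda$, and $\Phi=0$.

*Case 2* $\lambda+\varrho$ is orthogonal to exactly one positive root, which is then simple. Here $\Phi(u)$ is a multiple of $\pi(u^\natural)(\lambda)$, so $\Phi$ vanishes on $\operatorname{Ann}L(\lambda)$. Lemma 2.3 shows that $\Phi$ is small.

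*Case 3* $\lambda$ is dominant. Let $s_i$ be the simple reflections, and put
$$I=\operatorname{Ann}L(\lambda)\cap\bigcap_i\operatorname{Ann}L(s_i\cdot\lambda).$$
The module $L(\lambda)$ is finite-dimensional, so $\operatorname{GK}(U/I)\le2h-2$ by Lemma 2.3. Both $I/I^2$ and $I^2/I^3$ are finitely generated over $U/I$. Therefore $\operatorname{GK}(U/I^3)\le2h-2$. It suffices to prove
$$\pi(u)(\lambda+\varepsilon\xi)\equiv0\pmod{\varepsilon^2}\qquad(u\in I^3).\tag{6}$$

Form the Verma module of highest weight $\lambda+\varepsilon\xi$ over $\mathbb C[\varepsilon]/(\varepsilon^2)$, with generator $v$. It carries a symmetric form with
$$(ua,b)=(a,u^\tau b),\qquad(v,uv)=\pi(u)(\lambda+\varepsilon\xi),$$
where $\tau$ is the transpose antiautomorphism of $U$. Modulo $\varepsilon$, the radical of this form is the maximal submodule $M^1$ of the ordinary Verma module. That submodule is generated by highest weight vectors $v_i$ of weights $s_i\cdot\lambda$.

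For $a,b\in M^1$, choose lifts $\tilde a,\tilde b$ and write $(\tilde a,\tilde b)=\varepsilon\beta(a,b)$. The value $\beta(a,b)$ does not depend on the lifts, and $\beta(ua,b)=\beta(a,u^\tau b)$. In particular, different weight spaces are orthogonal for $\beta$.

If $j\ne i$, then $s_j\cdot\lambda$ is not a weight of $Uv_i$. Hence $\beta(v_j,Uv_i)=0$. If $u\in I$, then
$$\beta(v_i,uv_i)=\pi(u)(s_i\cdot\lambda)\,\beta(v_i,v_i)=0 .$$
Since $I$ is two-sided, it follows that $\beta(M^1,IM^1)=0$.

Let $u_1,u_2,u_3\in I$. The ideal $\operatorname{Ann}L(\lambda)$ is stable under $\tau$. So the reductions $a$ of $u_1^\tau v$ and $b$ of $u_3v$ both lie in $M^1$. Consequently
$$(v,u_1u_2u_3v)=\varepsilon\beta(a,u_2b)=0,$$
which proves (6). □

**Proposition 3.6** *Let $X$ be of noncompact type, and suppose that $\mathfrak l=\mathfrak g\otimes\mathbb C$ is simple, with Coxeter number $h$. Then the functions*
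$$y\longmapsto\partial_x^\beta d^2(x,y)\big|_{x=o},\qquad|\beta|\le m,\tag{7}$$
*span a space of dimension $O(m^{2h-2})$.*

*Proof* Let $B$ be the Killing form, and put $\Psi(g)=B(\log g,\log g)$ near $1\in\mathbf L$. We first show that $\Psi$ is small.

The function $\Psi$ is conjugation invariant. By the remark after Lemma 2.4, it is a formal power series in the $\chi_i-\chi_i(1)$. Therefore
$$d\Psi=\sum_ia_i\,d\chi_i\tag{8}$$
with conjugation invariant formal functions $a_i$.

On $\mathfrak h$ we have $\Psi(H)=B(H,H)$, whose differential is linear in $H$. We solve (8) on $\mathfrak h$ by Cramer's rule. By Lemma 2.4, $\delta a_i$ is a finite sum of terms $\xi(H)e^{\mu(H)}$ with $\xi\in\mathfrak h^*$ and $\mu$ integral. It is also antisymmetric, so it is a linear combination of expressions of the form (5). By Lemma 3.5, each $a_i$ is small.

For $Y\in\mathfrak l$, the functions $Y\chi_i$ are matrix coefficients. Hence $Y\Psi=\sum a_i\,Y\chi_i$ is small. As $U_m\Psi=\mathbb C\Psi+U_{m-1}\mathfrak l\,\Psi$, the function $\Psi$ is small as well.

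Scale the metric of $X$ so that it is given by $B$. For small $Y,Z\in\mathfrak p$, write $e^{-Y}e^Z=e^Sk$ with $S\in\mathfrak p$ and $k\in\exp\mathfrak k$. Then $e^{2S}=e^{-Y}e^{2Z}e^{-Y}$, which is conjugate to $e^{2Z}e^{-2Y}$. Thus
$$d^2(e^Yo,e^Zo)=B(S,S)=\tfrac14\Psi(e^{2Z}e^{-2Y}).$$
Near $o$, each function in (7) therefore has the form $Z\mapsto(u\Psi)(e^{2Z})$ with $u\in U_m$. The functions in (7) are analytic, so they are determined by their germs at $o$. The estimate follows. □

**Proposition 3.7** *If $X$ is not homothetic to a space in (1), then there is a nonzero real distribution $T$, supported at $o$, such that $T(d^2(\cdot,y))=0$ for every $y\in X$.*

*Proof* If a nonzero real $D\in\mathbb D$ annihilates $f$, it annihilates every $d^2(\cdot,y)$. We may then take $T(u)=(Du)(o)$. We exhibit such a $D$ in the first three cases.

*Case 1* $X$ is Euclidean or reducible. In the Euclidean case, $\Delta^2f=0$. Otherwise write $X=X_1\times X_2$, where $X_1$ is a nonflat irreducible factor. The Laplacians of the two factors satisfy $\Delta_1\Delta_2f=0$.

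*Case 2* $X$ is irreducible and $\mathfrak g$ has a complex structure. Put $J=\sum_{w\in W}\operatorname{sgn}(w)e^{w\rho}$. Then $\Delta^\flat=J^{-1}(\Delta_{\mathfrak a}-|\rho|^2)J$ [8, Chapter II, §3]. A direct computation gives
$$(\Delta_{\mathfrak a}-|\rho|^2)^2\big(e^{w\rho}|H|^2\big)=8|\rho|^2e^{w\rho}.$$
Hence $\Delta^2f=8|\rho|^2$ and $\Delta^3f=0$.

*Case 3* $X=\mathbb RH^{2k+1}$, with curvature $-1$. Write $s=d(o,\cdot)$ and $z=\cosh s$. The radial Laplacian in dimension $n$ is $L_n=(z^2-1)\partial_z^2+nz\partial_z$. The classical relation $\partial_zL_n=(L_{n+2}+n)\partial_z$ gives
$$\partial_z^k\,\partial_s^2=(L_{2k+1}+k^2)\,\partial_z^k .$$
A $k$-fold primitive of $s^2$ with respect to $z$ is an exponential polynomial in $s$. It is therefore annihilated by $P(\partial_s^2)$ for some nonzero real polynomial $P$. It follows that $P(\Delta+k^2)f=0$.

*Case 4* In all remaining cases $\mathfrak l=\mathfrak g\otimes\mathbb C$ is simple. Cartan's classification [7, Chapter X] gives the following values, where $p+q=l$.

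| $\mathfrak l$ | $2h-2$ | $\dim X$ |
|---|---|---|
| $\mathfrak{sl}_l$ | $2l-2$ | $\frac12(l-1)(l+2)$; $2pq$; $(k-1)(2k+1)$ if $l=2k\ge4$ |
| $\mathfrak{so}_l$, $l\ge5$ odd | $2l-4$ | $pq$ |
| $\mathfrak{sp}_{2l}$, $l\ge3$ | $4l-2$ | $l(l+1)$; $4pq$ |
| $\mathfrak{so}_l$, $l=2k\ge8$ | $2l-6$ | $pq$; $k(k-1)$ |
| $\mathfrak e_6$ | 22 | 26, 32, 40, 42 |
| $\mathfrak e_7$ | 34 | 54, 64, 70 |
| $\mathfrak e_8$ | 58 | 112, 128 |
| $\mathfrak f_4$ | 22 | 16, 28 |
| $\mathfrak g_2$ | 10 | 8 |

The inequality $\dim X\le2h-2$ holds only in rank one, for $\mathfrak{so}(2,q)$ with $q$ odd, and for $\mathfrak g_{2(2)}$. These spaces belong to (1) or to Case 3. So here $n>2h-2$.

There are $\binom{m+n}{n}$ multi-indices in (7). By Proposition 3.6, the corresponding real functions are linearly dependent when $m$ is large. A nontrivial real relation among them is the required $T$. □

### 3.3 The classification

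We can now prove the main result.

**Theorem 3.8** *For a symmetric Hadamard manifold $X$, the following are equivalent.*

(i) *$\overline{X^\diamond}$ contains $C_c^\infty(X)$.*

(ii) *$X^\diamond$, together with the constants, is dense in $C(X)$ for uniform convergence on compact sets.*

(iii) *Probability measures $\mu,\nu$ with finite second moments are equal whenever $F_\mu-F_\nu$ is constant.*

(iv) *Probability measures $\mu,\nu$ with smooth compactly supported densities are equal whenever $F_\mu=F_\nu$.*

(v) *No nonzero $G$-invariant differential operator annihilates $d^2(o,\cdot)$.*

(vi) *$X$ is homothetic to a space in (1).*

*Proof* (i)⇒(ii). After normalization at $o$, convergence in the Lipschitz seminorm implies uniform convergence on compact sets. Test functions are dense in $C(X)$ for that topology.

(i)⇒(iii). The functional $\varphi\mapsto\int\varphi\,d(\mu-\nu)$ is continuous on $\operatorname{Lip}(X)/\mathbb R$. By (3) it vanishes on $X^\diamond$, hence on $C_c^\infty(X)$.

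The implication (ii)⇒(iv) also follows from (3), and (iii)⇒(iv) is immediate.

(iv)⇒(vi). Suppose that (vi) fails, and take $T$ from Proposition 3.7. For $\theta\in C_c^\infty(G)$ put $\sigma=\int_G\theta(g)\,g_*T\,dg$. Since $G$ acts transitively, $\sigma$ is a smooth function of compact support. It is nonzero for a suitable member $\theta$ of an approximate identity. Moreover
$$\int\sigma(x)\,d^2(x,y)\,dx=0\qquad(y\in X).$$
Dividing by $d^2(o,y)$ and letting $y\to\infty$ gives $\int\sigma=0$.

Choose a smooth compactly supported probability density $p$ that is positive on $\operatorname{supp}\sigma$. For small $\varepsilon>0$, the densities $p$ and $p+\varepsilon\sigma$ contradict (iv).

(vi)⇒(v) is Proposition 3.4.

(v)⇒(i). By Case 1 of Proposition 3.7, $X$ is of noncompact type. So Proposition 3.2 applies. □

*Remark 1* The proof gives a uniform description of (1). These are exactly the spaces of noncompact type for which $\mathfrak g\otimes\mathbb C$ is simple and $\dim X$ is even and less than $2h$.

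*Remark 2* The function $\sigma$ can be chosen with support in any given ball. Outside (1), therefore, no probability measure with finite second moment whose density has a positive lower bound on some ball is determined by its Fréchet function.

## 4 Application

Let $\mu$ be a probability measure with finite second moment. Finding its barycenter is the zero point problem for the monotone operator $\partial F_\mu$. By [13], the resolvents of this operator are
$$J_\lambda^\mu(x)=\operatorname*{argmin}_{y\in X}\Big[F_\mu(y)+\frac1{2\lambda}d^2(x,y)\Big],\qquad\lambda>0 .$$
In Euclidean space they depend only on the barycenter of $\mu$.

**Corollary 4.1** *Let $X$ be a symmetric Hadamard manifold. If $X$ is homothetic to a space in (1), then the map $J_\lambda^\mu$, for any one given $\lambda>0$, determines $\mu$. Otherwise there are distinct probability measures, with smooth compactly supported densities, whose resolvents agree for every $\lambda>0$.*

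*Proof* The function $F_\mu$ is convex and $C^1$. Hence $z=J_\lambda^\mu(x)$ if and only if $x=\exp_z(\lambda\nabla F_\mu(z))$. So $J^\mu_\lambda$ determines $\nabla F_\mu$, and thus $F_\mu$ up to a constant. Both assertions now follow from Theorem 3.8. □

We next give a representation theorem for the completed dual. Let $(s,\omega)$ be polar coordinates on $\mathbb RH^n$, with curvature $-1$. Let $\mathcal C$ be the space of $C^1$ functions $\varphi$ for which there is $\varphi_\infty\in C(S^{n-1})$ with
$$\lim_{s\to\infty}\ \sup_\omega\big|\nabla\varphi(s,\omega)-\varphi_\infty(\omega)\,\partial_s\big|=0 .$$

**Corollary 4.2** *Let $X=\mathbb RH^n$, $n\ge2$. Then $\overline{X^\diamond}\subset\mathcal C/\mathbb R$, with equality if and only if $n$ is even.*

*Proof* Since $\|\varphi_\infty\|_\infty\le\operatorname{Lip}\varphi$, the space $\mathcal C/\mathbb R$ is closed. For fixed $a=(b,\eta)$ in polar coordinates, $\nabla d(a,\cdot)-\partial_s=O(e^{-s})$. Together with the law of cosines, this gives $\varphi_{ao}\in\mathcal C$ and
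$$(\varphi_{ao})_\infty(\omega)=\log\big(\cosh b-\langle\omega,\eta\rangle\sinh b\big).\tag{9}$$
This proves the inclusion. For odd $n$ it is strict, by Theorem 3.8.

The functions (9) span a dense subspace of $C(S^{n-1})$. Indeed, suppose that a signed measure $\tau$ annihilates them. Expand in powers of $\tanh b$. For $j\ge1$, the integral $\int\langle\omega,\eta\rangle^j\,d\tau$ is then $0$ for odd $j$ and $\tau(S^{n-1})$ for even $j$. Choose $\eta$ so that $\pm\eta$ are not atoms, and let $j\to\infty$. This gives $\tau(S^{n-1})=0$. So all moments of $\tau$ vanish, and $\tau=0$.

Now let $n$ be even. By Theorem 3.8 and smoothing, $C_c^1(X)\subset\overline{X^\diamond}$. Take a smooth $\chi:[0,\infty)\to[0,1]$ with $\chi=1$ on $[0,1]$, $\chi=0$ on $[2,\infty)$ and $|\chi'|\le2$. For $\varphi\in\mathcal C$,
$$\limsup_{R\to\infty}\operatorname{Lip}\big(\varphi-\chi(s/R)\varphi\big)\le5\|\varphi_\infty\|_\infty .$$
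So the distance from $\varphi$ to $\overline{X^\diamond}$ is at most $5\|\varphi_\infty\|_\infty$. Subtracting an element of $X^\diamond$ leaves this distance unchanged, and it can make $\|\varphi_\infty\|_\infty$ arbitrarily small. Hence $\varphi\in\overline{X^\diamond}$. □

## 5 Examples

*Example 5.1* On $\mathbb RH^3$, with $s=d(o,\cdot)$, we have $\Delta s^2=2+4s\coth s$ and $\Delta^2s^2=8$. So every element of the linear dual is biharmonic. On $\mathbb RH^5$,
$$\Delta^2s^2=32+16\,\frac{\sinh s-s\cosh s}{\sinh^3s},\qquad(\Delta+4)\Delta^2s^2=128 .$$
On $\mathbb RH^2$ and $\mathbb RH^4$, by contrast, elements of the linear dual approximate every test function in norm. This dependence on parity does not occur in Lyons' theorem [17] for the kernel $d$.

*Example 5.2* Let $X=SL_l(\mathbb R)/SO(l)$, $l\ge2$, be the space of positive definite $l\times l$ matrices of determinant one. Its dimension is $\frac12(l-1)(l+2)$, while the exponent in Proposition 3.6 is only $2l-2$. The conditions of Theorem 3.8 hold for $l=2$ and fail for every $l\ge3$.

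*Example 5.3* The Siegel upper half space of genus one is $\mathbb RH^2$. That of genus two is homothetic to $SO_0(2,3)/(SO(2)\times SO(3))$. The conditions of Theorem 3.8 hold for these two spaces and fail in every higher genus.
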